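\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\def\ga{\gamma}\def\si{\sigma}\def\ep{\varepsilon}\def\om{\omega}\def\ka{\kappa}
\def\bbe{\boldsymbol{\beta}}\def\bta{\boldsymbol{\eta}}\def\bth{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}\def\bze{\boldsymbol{\zeta}}\def\bphi{\boldsymbol{\phi}}
\def\bell{\boldsymbol{\ell}}\def\bLa{\boldsymbol{\Lambda}}
\def\g{\boldsymbol{g}}\def\s{\boldsymbol{s}}\def\bv{\boldsymbol{v}}\def\w{\boldsymbol{w}}
\def\x{\boldsymbol{x}}\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}
\def\A{\boldsymbol{A}}\def\M{\boldsymbol{M}}\def\V{\boldsymbol{V}}
\def\X{\boldsymbol{X}}\def\Y{\boldsymbol{Y}}\def\Z{\boldsymbol{Z}}
\def\0{\boldsymbol{0}}\def\1{\boldsymbol{1}}
\def\Re{\mathbb{R}}\def\dd{\,{\rm d}}

\title{Exact Conditions for Posterior Propriety and Moments in\\ Small Area Models Shrinking Both Means and Variances}
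\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sampling variances in the Fay-Herriot model are estimated, they can be shrunk together with the means through a hierarchical model with improper priors.
Sugasawa, Tamae and Kubokawa stated sufficient conditions for two such models to have proper posteriors with finite variances.
We obtain necessary and sufficient conditions for both models.
They hold for every design, every power prior and every data set, including areas with one observation, zero variance estimates and ties.
We also find exactly which posterior moments exist, both for the model parameters and for the small area means and variances.
When the variances depend on covariates, the sign condition stated earlier is neither necessary nor sufficient: under the uniform prior, adding a large constant to a covariate always makes the posterior improper.
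A prior that is uniform in the logarithm of the scale removes this defect, and for that prior we characterize propriety under general distributions of the variances.
\end{abstract}

\section{Introduction}

Direct survey estimates for areas with few sampled units are noisy, and area-level models improve them by pooling information; see Rao and Molina (2015).
The model of Fay and Herriot (1979) treats the sampling variances as given, although they are usually computed from the same small samples.
You and Chapman (2006) added a sampling model for the variance estimates.
Maples, Bell and Huang (2009), Dass, Maiti, Ren and Sinha (2012) and Maiti, Ren and Sinha (2014) went on to shrink these estimates.

A fully Bayesian version is due to Sugasawa, Tamae and Kubokawa (2017), referred to below as STK. All our references are to the arXiv version of their paper.
Let $X_i$ and $S_i^2$ be the direct estimate and its estimated variance in area $i=1,\ldots,m$, and let $n_i$ be the sample size.
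With covariates $\z_i\in\Re^p$ and $\w_i\in\Re^q$, their model is
\begin{equation}\label{model}
\begin{split}
&X_i|\theta_i,\si_i^2\sim N(\theta_i,\si_i^2),\qquad \theta_i|\bbe,\tau^2\sim N(\z_i'\bbe,\tau^2),\\
&(n_i-1)S_i^2/\si_i^2\,|\,\si_i^2\sim\chi^2_{n_i-1},\qquad \si_i^2|\ga,\bta\sim IG\big(a_i,b_i\ga\exp(\w_i'\bta)\big),
\end{split}
\end{equation}
with conditional independence at each stage.
The constants $a_i,b_i>0$ are known, and the $IG(a,b)$ density is proportional to $x^{-a-1}e^{-b/x}$.
STK use the uniform prior on $(\bbe,\tau^2,\ga,\bta)$ and assume that all $n_i>1$ and that the $\z_i$ span $\Re^p$.
Their Theorem 1 concerns $q=0$. It states that the posterior is proper if $m>p+2$, and that the model parameters have finite variances if $m>p+6$.
Their Theorem 2 states the same for $q\geq1$, provided that $\sum_ia_iw_{ik}$ and $\sum_in_iw_{ik}$ have the same nonzero sign for each $k$.

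Later work on joint models for means and variances has also given sufficient conditions.
Ghosh, Myung and Moura (2018) did so for a model with Student random effects, and Watakajaturaphon and F\'uquene-Pati\~no (2026, Theorem 3.1) for global-local priors on $\si_i^2$.
Necessary conditions have been studied for mixed models by Hobert and Casella (1996), Sun, Tsutakawa and He (2001) and Rao and Roy (2023), but those models have no regression for the variances.
To our knowledge no exact criterion is available for (\ref{model}).
The question matters in practice, since a Gibbs sampler may give no sign that its target is improper (Hobert and Casella, 1996).

In this paper we settle the question for all priors of the form
\begin{equation}\label{prior}
\pi(\bbe,\tau^2,\ga,\bta)\propto(\tau^2)^{c-1}\ga^{d-1},\qquad c,d\in\Re.
\end{equation}
The uniform prior is $c=d=1$.
For $q=0$ the answer is in closed form.
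For instance, for almost all data the uniform prior gives a proper posterior if and only if $m>p+2$ and $\sum_in_i>p+4$, however many areas have $n_i=1$.
We also compute the exact orders of the posterior moments, including those of $\theta_i$ and $\si_i^2$, which the theorems of STK do not treat.
For $q\geq1$ the answer is a finite system of inequalities.
It shows that Theorem 2 of STK is false as stated, and it yields two simple remedies.

The method compares the posterior density of the log-variances with the exponential of a piecewise linear function.
This idea comes from the convergence theory of Euler-Mellin integrals (Nilsson and Passare, 2013; Berkesch, Forsg\aa rd and Passare, 2014), and the reduction to orderings of the variables goes back to Hepp (1966); see also Panzer (2023).
The preprint arXiv:2612.22195 applies such arguments to posterior tails in binary regression.
The role of exactly fitted observations was recognized in Student regression by Fern\'andez and Steel (1999).

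Section \ref{sec:main} states the results, Section \ref{sec:data} applies them to the corn data, and Section \ref{sec:conc} concludes.
All proofs are in the Appendix.

\section{Exact conditions for propriety and moments}\label{sec:main}

\subsection{Model settings and variances with a common scale}

We allow any real $n_i\geq1$ and write $\nu_i=n_i-1$ and $N=\sum_in_i$.
Put $R_i=\nu_iS_i^2$, with $R_i=0$ if $n_i=1$, and let
$$
I_0=\{i:R_i=0\}.
$$
Given the data $D$, the posterior density under (\ref{model}) and (\ref{prior}) is proportional to
\begin{equation}\label{pos}
(\tau^2)^{c-1-m/2}\ga^{d-1}\prod_{i=1}^m\frac{(\ga e^{\w_i'\bta})^{a_i}}{(\si_i^2)^{n_i/2+a_i+1}}
\exp\Big\{-\frac{(X_i-\theta_i)^2+R_i+2b_i\ga e^{\w_i'\bta}}{2\si_i^2}-\frac{(\theta_i-\z_i'\bbe)^2}{2\tau^2}\Big\}.
\end{equation}
We use (\ref{pos}) also when $S_i^2=0$, where it corresponds to the normal likelihood of $n_i$ tied observations.

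Let $\Z$ be the $m\times p$ matrix with rows $\z_i'$, where $p\geq 1$.
If ${\rm rank}(\Z)<p$, then (\ref{pos}) is constant along a direction of $\bbe$ and is improper.
We therefore assume ${\rm rank}(\Z)=p$ throughout.
For $J\subset\{1,\ldots,m\}$, let $r(J)$ be the rank of $\{\z_i:i\in J\}$, and let
$$
\ka(J)=|J|-p+r(J^c).
$$
This is the number of residual degrees of freedom lost by deleting the areas in $J$.
In particular, $\ka(\{i\})=0$ if area $i$ has leverage one, and $\ka(\{i\})=1$ otherwise.

We call $J$ {\it fitted} if some $\bbe$ satisfies $X_i=\z_i'\bbe$ for all $i\in J$.
The data are {\it regular} if every fitted $J\subset I_0$ has $r(J)=|J|$.
This holds whenever $I_0$ is empty, and in any case for almost every $\X=(X_1,\ldots,X_m)'$.

Under a proper posterior, we say that a parameter $\psi$ has {\it index} $k(\psi)$ if, for $k>0$,
$$
E(|\psi|^k\,|D)<\infty\iff k<k(\psi),\qquad\text{and}\qquad
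\lim_{u\to\infty}\frac{\log P(|\psi|>u\,|D)}{\log u}=-k(\psi).
$$
To state the first result, define
$$
k_1=N-p-2c-2d,\qquad k_2=m-p-2c,\qquad \alpha_i=\nu_i+2a_i,
$$
and, for $\g\in\Re^p$,
$$
\delta(\g)=\min_{\bbe:\,\g'\bbe\neq0}\Big\{\sum_{j:\,\z_j'\bbe\neq0}(n_j+2a_j)\Big\}-1,\qquad \delta(\0)=\infty.
$$

\begin{thm}\label{thm1}
Let $q=0$.\\
{\rm (a)} The posterior is proper if and only if the following three conditions hold:
\begin{itemize}
\item[\rm (A1)] $c>0$, $m>p+2c$ and $N>p+2c+2d$;
\item[\rm (A2)] $\sum_{i\in I_0}\nu_i<2d+2\sum_{i\notin I_0}a_i$;
\item[\rm (A3)] $\sum_{i\in J}n_i-r(J)<2c+2d+2\sum_{i\notin J}a_i$ for every fitted $J\subset I_0$.
\end{itemize}
For regular data, {\rm (A3)} follows from {\rm (A1)} and {\rm (A2)}.\\
{\rm (b)} If the posterior is proper, then for every $\g\neq\0$ and every $i$,
\begin{gather*}
k(\ga^{1/2})=k_1,\qquad k(\tau)=\min\{k_1,k_2\},\qquad k(\g'\bbe)=\min\{k_1,k_2,\delta(\g)\},\\
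k(\theta_i)=\min\{k_1,\ k_2+\alpha_i,\ \delta(\z_i)\},\qquad
k(\si_i)=\min\{k_1,\ k_2+\alpha_i,\ \alpha_i+\ka(\{i\})\}.
\end{gather*}
\end{thm}

Since $\delta(\g)\geq\min_j\alpha_j$, the following case is immediate.

\begin{cor}\label{cor1}
Let $q=0$ and $c=d=1$. Suppose that the data are regular and that $S_i^2>0$ whenever $n_i>1$.\\
{\rm (a)} The posterior is proper if and only if $m>p+2$ and $N>p+4$.\\
{\rm (b)} Suppose that it is proper and that $n_i+2a_i>3$ for all $i$. Then the posterior variance is finite exactly under the following conditions:
\begin{center}
\begin{tabular}{llll}
$\theta_i$: & $N>p+6$; \qquad\qquad & $\beta_j$: & $m>p+4$ and $N>p+6$;\\
$\ga$: & $N>p+8$; & $\tau^2$: & $m>p+6$ and $N>p+8$.
\end{tabular}
\end{center}
\end{cor}

Thus the assumption $n_i>1$ can be dropped.
When all $n_i\geq2$, the condition $m>p+2$ implies $N>p+6$.
Theorem 1(a) of STK is then sharp, and with their recommended $a_i=2$ every $\theta_i$ has finite variance as soon as the posterior is proper.
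Their condition $m>p+6$ is sharp for $\tau^2$, while $m>p+4$ is enough for $\bbe$.

Some restriction on $n_i+2a_i$ is needed, although Theorem 1(b) of STK has none.
If area $i$ has its own dummy variable, $n_i=2$ and $a_i\leq1/2$, then $\delta(\z_i)\leq2$, so $\z_i'\bbe$ has no second moment for any $m$.
We also note that the proof in STK bounds a residual quadratic form from below by a constant which, by their choice of the matrix $\boldsymbol{P}_2$, equals zero.
Our proofs do not use their results.

\subsection{Variances depending on covariates}

Now let $q\geq0$ be arbitrary. Put
$$
t=\log\tau^2,\quad s_i=\log\si_i^2,\quad \xi_0=\log\ga,\quad \bxi=(\xi_0,\bta')',\quad \x=(t,\bxi,\s),
$$
and write $\ell_i=\xi_0+\w_i'\bta$ and $y_i=\max(t,s_i)$.
A {\it basis} is a set $B$ of areas with $|B|=r(B)=p$.
Define $\rho(\y)=\max_B\sum_{i\notin B}y_i$, the maximum being over bases, and
\begin{align*}
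H(\x)&=\sum_{i=1}^m\{2a_i(s_i-\ell_i)+\nu_is_i\}+\rho(\y)-2ct-2d\xi_0,\\
K&=\big\{\x:\ s_i\geq\ell_i\text{ for all }i,\ \ s_i\geq0\text{ for }i\notin I_0,\ \ \{i:y_i<0\}\text{ is fitted}\big\}.
\end{align*}
The proof shows that the posterior density of $\x$ is of order $e^{-H/2}$ on the cone $K$, and that it decays doubly exponentially along rays outside $K$.

To each parameter $\psi$ we attach a function $\om_\psi(\x)$.
For $\psi=\tau$, $\ga^{1/2}$ and $\si_i$, it is $t$, $\xi_0$ and $s_i$, respectively.
For a nonzero linear function $\psi$ of $(\bbe,\bth)$, where $\bth=(\theta_1,\ldots,\theta_m)'$, it is
\begin{equation}\label{omega}
\om_\psi(\x)=\max_{(\bbe,\bth):\,\psi(\bbe,\bth)=1}\ \min\big(\{s_j:\theta_j\neq0\}\cup\{t:\bth\neq\Z\bbe\}\big).
\end{equation}
The last set is $\{t\}$ if $\bth\neq\Z\bbe$ and is empty otherwise.
Finally, with $u^{\pm}=\max(\pm u,0)$, let
$$
\Phi(\bxi)=\sum_{i\notin I_0}(2a_i\ell_i^-+\nu_i\ell_i^+)+\sum_{i\in I_0}\nu_i\ell_i
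+\int_0^\infty\min\big\{\ka(\{i:\ell_i>u\}),\ m-p-2c\big\}\dd u.
$$

\begin{thm}\label{thm2}
{\rm (a)} For any data, the posterior is proper if and only if $H(\x)>0$ for all nonzero $\x\in K$.\\
{\rm (b)} If it is proper, then $E(e^{\ep\|\bta\|}|D)<\infty$ for some $\ep>0$, and each parameter $\psi$ above has index
$$
k(\psi)=\min\{H(\x):\x\in K,\ \om_\psi(\x)=1\}.
$$
{\rm (c)} For regular data, the posterior is proper if and only if $c>0$, $m>p+2c$ and
\begin{equation}\label{crit}
\Phi(\bxi)>2d\xi_0\qquad\text{for all }\bxi\neq\0.
\end{equation}
\end{thm}

These conditions are finite.
Each ordering of the numbers $0,t,s_1,\ldots,s_m,\ell_1,\ldots,\ell_m$, ties allowed, defines a polyhedral cone on which $H$ and $\om_\psi$ are linear, and $K$ is a union of such cones.
It is enough to examine their generators.
In the same way, $\Phi$ is linear once the ordering of $0,\ell_1,\ldots,\ell_m$ is fixed.
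For $q=1$, therefore, (\ref{crit}) need only be checked at the $2m+2$ points $\pm(1,0)'$ and $\pm(w_j,-1)'$.
If $c=1$ and any $p$ of the $\z_i$ are linearly independent, the integral in $\Phi$ is simply the sum of the $m-p-2$ largest $\ell_i^+$.
The $k$-th moment of $\tau^2$ or of $\ga$ can also be checked by part (c), on replacing $c$ by $c+k$ or $d$ by $d+k$.

The right side of (\ref{crit}) depends on the origin from which the covariates are measured. This has the following consequences.

\begin{cor}\label{cor2}
{\rm (a)} Let $q\geq1$ and $d\neq0$, and fix any data. If $w_{i1}$ is replaced by $w_{i1}+h$ for all $i$, the posterior is improper for all sufficiently large $|h|$.\\
{\rm (b)} Let $c=d=1$ and $\sum_i\w_i=\0$, and suppose that $n_i\geq2$ and $S_i^2>0$ for all $i$.
The posterior is proper if and only if $m>p+2$ and the vectors $(1,\w_i')$ span $\Re^{q+1}$.
In that case $k(\tau)=m-p-2$ and $k(\ga^{1/2})\geq m-2$.
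If also any $p$ of the $\z_i$ are linearly independent, then $k(\g'\bbe)=m-p-2$ for all $\g\neq\0$.
\end{cor}

Positive covariates always satisfy the sign condition of STK, so by part (a) that condition is not sufficient.
For a small example, take $c=d=1$, $m=4$, $z_i=1$, $n_i=a_i=2$, $S_i^2>0$ and $(w_1,\ldots,w_4)=(1,1,2,2)$.
All the assumptions of their Theorem 2(a) hold.
However, $\bxi=(2,-1)'$ gives $\Phi(\bxi)=3<4=2\xi_0$, so the posterior is improper.
The sign condition is not necessary either, because the centred covariates of part (b) violate it when the $a_i$ are equal.

\subsection{General distributions of the variances}

By Corollary \ref{cor2}(a), only $d=0$ can give propriety for every choice of origin.
For this prior the inverse gamma form is inessential.
Replace the last stage of (\ref{model}) and the prior by
\begin{equation}\label{general}
\log\si_i^2=\log\ga+\w_i'\bta+\zeta_i,\qquad \bze=(\zeta_1,\ldots,\zeta_m)'\sim F,\qquad
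\pi(\bbe,\tau^2,\ga,\bta)\propto(\tau^2)^{c-1}\ga^{-1}.
\end{equation}
Here $F$ is any probability distribution on $\Re^m$ that does not depend on $(\bbe,\tau^2,\ga,\bta)$.
The $\zeta_i$ may be dependent, so $F$ can absorb further hyperparameters with proper priors.
Let $I_1=\{i\in I_0:\ka(\{i\})=1\}$, and let $q_0$ be $q+1$ minus the rank of $\{(1,\w_i'):i\notin I_0\}$.

\begin{thm}\label{thm3}
Consider {\rm (\ref{general})}. Suppose that the data are regular and that $S_i^2>0$ whenever $n_i>1$.\\
{\rm (a)} For every $F$, the following conditions are necessary for propriety:
\begin{itemize}
\item[\rm (B1)] $c>0$ and $m>p+2c$;
\item[\rm (B2)] no $\bxi\neq\0$ has both $\ell_i=0$ for all $i\notin I_0$ and $\ell_i\leq0$ for all $i\in I_1$.
\end{itemize}
{\rm (b)} They are sufficient if $\int\|\bze\|^{q_0}F({\rm d}\bze)<\infty$.
In particular, if $q_0=0$, then for every $F$ the posterior is proper if and only if {\rm (B1)} holds.
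\end{thm}

When all $n_i>1$ and $c=1$, the posterior is thus proper exactly when $m>p+2$ and both design matrices have full column rank, whatever $F$ is.
This covers log-normal variances and inverse gamma variances with a proper prior on the shape.
It also covers the global-local prior of Watakajaturaphon and F\'uquene-Pati\~no (2026), with arbitrary proper priors on its global and local parameters.

\section{Application to the corn data}\label{sec:data}

STK analyze eight of the twelve Iowa counties of Battese, Harter and Fuller (1988), following Dass, et al. (2012).
They take $p=3$, $a_i=2$ and $c=d=1$, and the eight sample sizes range from 3 to 5.

First let $q=0$.
By Corollary \ref{cor1}, the posterior is proper, and $\theta_i$, $\bbe$ and $\ga$ have finite variances, although $m>p+6$ fails.
Since $k(\tau)=3$, the parameter $\tau^2$ has a finite mean and an infinite variance.
The standard errors reported for $\tau^2$ in this model therefore have no finite target.

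STK did not use all twelve counties because some have $n_i=1$. Theorem \ref{thm1} allows them to be kept.
The four omitted counties have $n_i\leq5$, so the left sides of (A2) and (A3) are at most 20, while the right sides are at least 34.
With $m=12$ we have $k_2=7$ and $k_1\geq21$.
The posterior is then proper, and $\tau^2$ has finite variance as well.

The model that STK select by DIC has $q=1$, where $w_i$ is the county mean of corn pixels divided by 100.
Table \ref{tab} lists $n_i$ and the rounded $w_i$.
These figures are quoted from memory of the published table and were not compared with the file used by STK, so the following conclusion is asserted for the tabulated values.
Take $\bxi=(3,-1)'$, $t=0$ and $s_i=\ell_i^+$.
This point lies in $K$, and $\rho(\y)\leq\sum_i\ell_i^+$ gives
$$
H(\x)\leq\sum_{i=1}^8(4\ell_i^-+n_i\ell_i^+)-6=5.46-6<0.
$$
By Theorem \ref{thm2}(a), the posterior is improper, whatever the values of $X_i$, $S_i^2$ and $b_i$.
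Changing each $w_i$ by up to $0.01$ changes the sum by at most $0.4$, so rounding does not affect this conclusion.
Propriety is restored by centring $w_i$ (Corollary \ref{cor2}) or by using $\pi(\ga)\propto1/\ga$ (Theorem \ref{thm3}).

\begin{table}[htb]
\caption{A Direction of Divergence for the Corn Data.\label{tab}}
\begin{center}
\begin{tabular}{lrrrrrrrr}
\toprule
$n_i$ & 3&3&3&3&4&5&5&5\\
$w_i$ & 3.18&2.57&2.92&3.01&2.62&3.14&2.99&3.26\\
\midrule
$\ell_i=3-w_i$ & $-0.18$&0.43&0.08&$-0.01$&0.38&$-0.14$&0.01&$-0.26$\\
$4\ell_i^-+n_i\ell_i^+$ & 0.72&1.29&0.24&0.04&1.52&0.56&0.05&1.04\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}\label{sec:conc}

We have determined when the posterior of (\ref{model}) is proper under a power prior, and how heavy its tails are.
Areas with a single observation need not be discarded, and the small area means often have many more moments than $\tau$.
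When the variances depend on covariates, the uniform prior on $\ga$ should be used only after centring the covariates or checking (\ref{crit}).
The prior $1/\ga$ does not depend on their origin.
In the sampler of STK it only changes the shape of the gamma full conditional of $\ga$ from $\sum_ia_i+1$ to $\sum_ia_i$.
Our results assume normal random effects, and so do not cover the model of Ghosh, et al. (2018).

\vspace{0.8cm}
\begin{center}{\bf Appendix}\end{center}

Below, $C$ and $\ep$ are positive constants that may change from line to line.
They may depend on the data, the design and the prior, but not on the variables of integration.
We write $f\asymp g$ if $g/C\leq f\leq Cg$.
We first give three lemmas and then prove Theorem \ref{thm2}, from which Theorem \ref{thm1} is derived.

\begin{lem}\label{lem1}
Fix a matrix $\A$ with $n$ rows and full column rank, a vector $\Y\in\Re^n$, and an affine subspace $\mathcal{L}\subset\Re^n$ with $\0\notin\mathcal{L}$.
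Let $\bLa={\rm diag}(e^{\lambda_1},\ldots,e^{\lambda_n})$ and $\M=\A'\bLa^{-1}\A$.
The following hold uniformly in $\lambda_1,\ldots,\lambda_n\in\Re$.
\begin{itemize}
\item[\rm (i)] $\det\bLa\det\M\asymp\exp(\max_B\sum_{j\notin B}\lambda_j)$, where $B$ runs over the sets of rows that form a nonsingular square submatrix $\A_B$.
\item[\rm (ii)] $\M^{-1}\A'\bLa^{-1}\Y$ is bounded.
\item[\rm (iii)] $\min_{\bv\in\mathcal{L}}\bv'\bLa^{-1}\bv\asymp e^{-\mu}$, where $\mu=\max_{\bv\in\mathcal{L}}\min_{j:v_j\neq0}\lambda_j$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
The Cauchy-Binet formula gives $\det\M=\sum_BW_B$ with $W_B=(\det\A_B)^2\prod_{j\in B}e^{-\lambda_j}$, which proves (i).
Together with Cramer's rule, it also gives the classical identity
$$
\M^{-1}\A'\bLa^{-1}\Y=\sum_BW_B\A_B^{-1}\Y_B\Big/\sum_BW_B;
$$
see Ben-Tal and Teboulle (1990).
This is a convex combination of finitely many fixed vectors, which proves (ii).

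For the upper bound in (iii), fix one vector of $\mathcal{L}$ for each of the finitely many possible supports, and use one whose support attains $\mu$.
For the lower bound, let $J=\{j:\lambda_j\leq\mu\}$.
By the definition of $\mu$, no vector of $\mathcal{L}$ vanishes on all of $J$.
The projection of $\mathcal{L}$ onto the coordinates in $J$ is therefore an affine subspace at positive distance from the origin.
There are finitely many such $J$, so for all $\bv\in\mathcal{L}$ we have $\bv'\bLa^{-1}\bv\geq e^{-\mu}\sum_{j\in J}v_j^2\geq\ep e^{-\mu}$. \qed

\begin{lem}\label{lem2}
Let $G$ and $U$ be Lipschitz functions on $\Re^n$ that are positively homogeneous of degree one.
Suppose that a measurable function $f$ satisfies
\begin{equation}\label{sand}
C^{-1}\exp(-G/2-Ce^{U})\leq f\leq C\exp(-G/2-e^{U}/C).
\end{equation}
\begin{itemize}
\item[\rm (i)] If $U(\x_0)\leq0$, then for all $h>0$ we have $f\geq\ep e^{-hG(\x_0)/2}$ on the unit ball centred at $h\x_0$.
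\item[\rm (ii)] $f$ is integrable if and only if $G(\x)>0$ whenever $\x\neq\0$ and $U(\x)\leq0$. In that case $f(\x)\leq Ce^{-\ep\|\x\|}$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
On the ball in (i) we have $U\leq C$ and $G\leq hG(\x_0)+C$, which gives (i).
If in addition $\x_0\neq\0$ and $G(\x_0)\leq0$, then $f\geq\ep$ on a set of infinite volume.

Conversely, suppose that the condition in (ii) holds.
Then $\max(G,U)$ is positive on the unit sphere, so $\max(G,U)\geq\ep\|\x\|$ everywhere.
Where $G\geq\ep\|\x\|$, we have $f\leq Ce^{-\ep\|\x\|/2}$.
Elsewhere, $f\leq C\exp(C\|\x\|-e^{\ep\|\x\|}/C)$.
Both bounds decay at least exponentially. \qed

\begin{lem}\label{lem3}
The function $\ka$ is nonnegative and nondecreasing. With $\ka_0(J)=|J|-r(J)$, every $\y\in\Re^m$ satisfies
\begin{equation}\label{layer}
\rho(\y)=\int_0^\infty\ka(\{i:y_i>u\})\dd u-\int_{-\infty}^0\ka_0(\{i:y_i\leq u\})\dd u.
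\end{equation}
In particular, for $y_i=\max(t,s_i)$,
\begin{equation}\label{layer2}
\rho(\y)-2ct=2ct^-+k_2t^++\int_{t^+}^\infty\ka(\{i:s_i>u\})\dd u-\int_{-\infty}^0\ka_0(\{i:y_i\leq u\})\dd u.
\end{equation}
\end{lem}

\noindent{\bf Proof.}
We have $\ka(\emptyset)=0$, and adding one area to $J$ lowers $r(J^c)$ by at most one. This gives the first claim.
Let $J_u=\{i:y_i\leq u\}$. For any basis $B$,
$$
\sum_{i\notin B}y_i=\int_0^\infty\big(|J_u^c|-p+|B\cap J_u|\big)\dd u-\int_{-\infty}^0\big(|J_u|-|B\cap J_u|\big)\dd u.
$$
Always $|B\cap J_u|\leq r(J_u)$.
Equality holds for all $u$ at once for the greedy basis (Edmonds, 1971), obtained by scanning the areas in increasing order of $y_i$ and keeping those that raise the rank.
This proves (\ref{layer}).
Formula (\ref{layer2}) follows because $\ka(\{1,\ldots,m\})=m-p$. \qed

\vspace{0.6cm}
\noindent{\bf Proof of Theorem \ref{thm2}.}
We begin with (a).
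Let $\V={\rm diag}(e^t+e^{s_i})$ and
$$
Q=\min_{\bbe}(\X-\Z\bbe)'\V^{-1}(\X-\Z\bbe).
$$
Integrate (\ref{pos}) over $\bth$ and $\bbe$, and change variables to $\x$.
Up to a constant, the result is
$$
f(\x)=f_0(t,\s)\,e^{d\xi_0}\prod_{i=1}^m\exp\{-a_i(s_i-\ell_i)-b_ie^{\ell_i-s_i}\},
$$
where
\begin{equation}\label{f0}
f_0(t,\s)=\frac{e^{ct}e^{-Q/2}}{\{\det\V\det(\Z'\V^{-1}\Z)\}^{1/2}}\prod_{i=1}^m\exp\Big(-\frac{\nu_is_i+R_ie^{-s_i}}{2}\Big).
\end{equation}

Since $e^{y_i}\leq e^t+e^{s_i}\leq2e^{y_i}$, Lemma \ref{lem1}(i) gives $\det\V\det(\Z'\V^{-1}\Z)\asymp e^{\rho(\y)}$.
If $\X$ is not in the column space of $\Z$, Lemma \ref{lem1}(iii) with $\mathcal{L}=\{\X-\Z\bbe:\bbe\in\Re^p\}$ gives
$$
Q\asymp e^{\chi(\y)},\qquad \chi(\y)=-\max_{\bbe}\ \min_{i:\,X_i\neq\z_i'\bbe}y_i.
$$
By this definition, for every real $h$,
\begin{equation}\label{chi}
\chi(\y)\leq h\iff\{i:y_i<-h\}\text{ is fitted}.
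\end{equation}
If $\X$ is in the column space of $\Z$, then $Q=0$ and every set is fitted. We then put $\chi=-\infty$, and (\ref{chi}) still holds.

Let $U(\x)$ be the largest of $\chi(\y)$, the numbers $\ell_i-s_i$ for $1\leq i\leq m$, and the numbers $-s_i$ for $i\notin I_0$.
Then
$$
\frac Q2+\sum_{i=1}^m\Big(b_ie^{\ell_i-s_i}+\frac{R_i}{2}e^{-s_i}\Big)\asymp e^{U(\x)},
$$
so $f$ satisfies (\ref{sand}) with $G=H$.
Both $H$ and $U$ are Lipschitz and positively homogeneous, and $K=\{U\leq0\}$ by (\ref{chi}).
Part (a) now follows from Lemma \ref{lem2}(ii).

\medskip
We turn to (b).
The exponential bound in Lemma \ref{lem2}(ii) gives the statement on $\bta$.
Next we claim that, for each $\psi$ and each $k>0$,
\begin{equation}\label{cond}
E(|\psi|^k\,|\x,D)\leq C(1+e^{k\om_\psi(\x)/2}),\qquad
P\big(|\psi|\geq\ep e^{\om_\psi(\x)/2}\,\big|\,\x,D\big)\geq\ep.
\end{equation}
For $\tau$, $\ga^{1/2}$ and $\si_i$ this is clear, since $\psi=e^{\om_\psi/2}$.

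For linear $\psi$, put $\bphi=(\bbe,\bth)$ and apply Lemma \ref{lem1} with
$$
\A\bphi=(\bth,\ \bth-\Z\bbe),\qquad \Y=(\X,\0),\qquad (\lambda_1,\ldots,\lambda_{2m})=(s_1,\ldots,s_m,t,\ldots,t).
$$
Given $\x$ and $D$, the vector $\bphi$ is normal with precision matrix $\M$, and its mean is bounded by Lemma \ref{lem1}(ii).
The reciprocal of the conditional variance of $\psi$ is $\min\{\bphi'\M\bphi:\psi(\bphi)=1\}$.
Lemma \ref{lem1}(iii) with $\mathcal{L}=\{\A\bphi:\psi(\bphi)=1\}$ therefore gives ${\rm Var}(\psi|\x,D)\asymp e^{\om_\psi(\x)}$.
This proves (\ref{cond}).

By (\ref{cond}), $E(|\psi|^k|D)$ is finite if and only if $fe^{k\om_\psi/2}$ is integrable.
By Lemma \ref{lem2}(ii) with $G=H-k\om_\psi$, this is equivalent to
\begin{equation}\label{mom}
H-k\om_\psi>0\quad\text{on }K\setminus\{\0\}.
\end{equation}
The set $\{\x\in K:\om_\psi(\x)=1\}$ is closed, and it contains the point with $\bta=\0$ and $t=\xi_0=s_1=\cdots=s_m=1$.
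Since $H\geq\ep\|\x\|$ on $K$, the function $H$ attains a positive minimum $k^*$ on this set, say at $\x_0$.
By homogeneity, (\ref{mom}) holds if and only if $k<k^*$.

Markov's inequality now gives $P(|\psi|>u|D)=O(u^{-k})$ for every $k<k^*$.
For a lower bound, let $u\geq1$ and $h=2\log u+h_0$.
If the constant $h_0$ is large enough, then $\ep e^{\om_\psi/2}>u$ on the unit ball centred at $h\x_0$, with $\ep$ as in (\ref{cond}).
By Lemma \ref{lem2}(i), this ball has posterior probability at least $u^{-k^*}/C$.
Hence (\ref{cond}) gives $P(|\psi|>u|D)\geq u^{-k^*}/C$, and $k(\psi)=k^*$.

\medskip
It remains to prove (c).
The points $(-1,\0,\0)$ and $(1,\0,\0)$ lie in $K$, and $H$ takes the values $2c$ and $k_2$ there.
So $c>0$ and $k_2>0$ are necessary, and we assume them.

Put $s_i^*=\ell_i^+$ for $i\notin I_0$ and $s_i^*=\ell_i$ for $i\in I_0$.
Let $\x\in K$. Then $s_i\geq s_i^*$ for all $i$.
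For $u<0$, the set $\{i:y_i\leq u\}$ is a fitted subset of $I_0$, so by regularity the last integral in (\ref{layer2}) vanishes.
Hence
\begin{equation}\label{Hdec}
\begin{split}
H(\x)={}&\sum_{i=1}^m\alpha_i(s_i-s_i^*)+\sum_{i\notin I_0}(2a_i\ell_i^-+\nu_i\ell_i^+)+\sum_{i\in I_0}\nu_i\ell_i-2d\xi_0\\
&+2ct^-+k_2t^++\int_{t^+}^\infty\ka(\{i:s_i>u\})\dd u.
\end{split}
\end{equation}
If $\bxi=\0$ and $\x\neq\0$, this is positive.

For any $\bxi$, (\ref{Hdec}) and the monotonicity of $\ka$ give $H(\x)\geq\Phi(\bxi)-2d\xi_0$.
Since $\ka(\{i:\ell_i>u\})$ is nonincreasing in $u$, equality holds at
$$
\s=\s^*,\qquad t=\inf\big\{u\geq0:\ka(\{i:\ell_i>u\})\leq k_2\big\}.
$$
This point belongs to $K$ because $t\geq0$.
So $H>0$ on $K\setminus\{\0\}$ if and only if (\ref{crit}) holds. \qed

\vspace{0.6cm}
\noindent{\bf Proof of Theorem \ref{thm1}.}
Here $\x=(t,\xi_0,\s)$ and $\ell_i=\xi_0$.
Define $\varphi_u(v)=1\{v>u\}$ for $u>0$ and $\varphi_u(v)=-1\{v\leq u\}$ for $u<0$.
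Each $\varphi_u$ is nondecreasing, $\varphi_u(0)=0$, and $\int_{\Re}\varphi_u(v)\dd u=v$.
Let $\x^u$ be obtained by applying $\varphi_u$ to each coordinate of $\x$.
If $\x\in K$, then $\x^u\in K$, because the inequalities defining $K$ are preserved and subsets of fitted sets are fitted.

The map $\varphi_u$ commutes with maxima and minima.
Also, for the indicator vector $\1_J$ of $J$, (\ref{layer}) gives $\rho(\1_J)=\ka(J)$ and $\rho(-\1_J)=-\ka_0(J)$.
Using (\ref{layer}) once more, we obtain
$$
H(\x)=\int_\Re H(\x^u)\dd u,\qquad \om_\psi(\x)=\int_\Re\om_\psi(\x^u)\dd u.
$$
If $\x\neq\0$, then $\x^u\neq\0$ for $u$ in an interval of positive length.
Hence, for any $k\geq0$, condition (\ref{mom}) need only be checked at the nonzero points of $K$ whose coordinates lie all in $\{0,1\}$ or all in $\{0,-1\}$.
The complete list of these points is as follows.
\begin{center}
\begin{tabular}{clll}
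\toprule
Type & $(t,\xi_0,\s)$ & Range of $J$ & $H$\\
\midrule
1 & $(1,1,\1)$ & & $k_1$\\
2 & $(0,1,\1)$ & & $k_1+2c$\\
3 & $(1,0,\1_J)$ & any $J$ & $k_2+\sum_{j\in J}\alpha_j$\\
4 & $(0,0,\1_J)$ & $J\neq\emptyset$ & $\ka(J)+\sum_{j\in J}\alpha_j$\\
5 & $(-1,0,\0)$ & & $2c$\\
6 & $(0,-1,-\1_J)$ & $J\subset I_0$ & $2d+2\sum_{j\notin J}a_j-\sum_{j\in J}\nu_j$\\
7 & $(-1,-1,-\1_J)$ & fitted $J\subset I_0$ & $2c+2d+2\sum_{j\notin J}a_j-\sum_{j\in J}n_j+r(J)$\\
\bottomrule
\end{tabular}
\end{center}

For (a), take $k=0$.
Positivity for types 1 to 5 is (A1).
The value for type 6 is smallest at $J=I_0$, which gives (A2), and type 7 gives (A3).
For regular data, the value for type 7 is that for type 6 plus $2c$, so (A3) is then redundant.

\medskip
For (b), note that $\om_\psi\leq0$ for types 5 to 7 and that $\om_\psi\in\{0,1\}$ for types 1 to 4.
So $k(\psi)$ is the least value of $H$ among the points of types 1 to 4 with $\om_\psi=1$.
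Type 1 always qualifies, and type 2 has a larger value.
It remains to examine types 3 and 4.

For $\ga^{1/2}$ neither type qualifies.
For $\tau$, all points of type 3 qualify and none of type 4.
For $\si_i$, both types qualify exactly when $i\in J$, and the minima occur at $J=\{i\}$.
This gives the first, second and last formulas.

For $\g'\bbe$, all points of type 3 qualify, as is seen by taking $\bth=\0$ in (\ref{omega}). Their least value is $k_2$.
For $\theta_i$, a point of type 3 qualifies exactly when $i\in J$, and the least value is $k_2+\alpha_i$.

For type 4 we have $t=0$, so the value 1 in (\ref{omega}) requires $\bth=\Z\bbe$.
The case of $\theta_i$ therefore reduces to that of $\g'\bbe$ with $\g=\z_i$, and no point qualifies if $\z_i=\0$.
For $\g\neq\0$, a set $J$ qualifies exactly when it contains the support of $\Z\bbe$ for some $\bbe$ with $\g'\bbe\neq0$.
Equivalently, $\g$ is not in the span of $\{\z_j:j\notin J\}$.

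The value of $H$ increases with $J$, so we may take $J$ minimal with this property.
We claim that then $r(J^c)=p-1$.
Clearly $r(J^c)\leq p-1$.
If $r(J^c)\leq p-2$, some $\z_l$ with $l\in J$ lies outside the span of $\g$ and $\{\z_j:j\notin J\}$.
Then $J\setminus\{l\}$ also qualifies, which contradicts minimality.
Hence $\ka(J)=|J|-1$ and $H=\sum_{j\in J}(n_j+2a_j)-1$.
This expression also increases with $J$, so its minimum over the minimal sets is $\delta(\g)$.
The formulas for $\g'\bbe$ and $\theta_i$ follow. \qed

\vspace{0.6cm}
\noindent{\bf Proof of Corollary \ref{cor2}.}
For (a), take $\bxi=\pm(h,-1,0,\ldots,0)'$, with the sign chosen so that $d\xi_0=|dh|$.
For the shifted covariates, $\ell_i=\mp w_{i1}$ is bounded in $h$.
With $t=0$ and $s_i=\ell_i^+$ we obtain a nonzero point of $K$ at which $H\leq C-2|dh|$.
This is negative for large $|h|$.

For (b), the condition $m>p+2$ is necessary by Theorem \ref{thm2}(c).
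Centring gives $\xi_0=m^{-1}\sum_i\ell_i$.
If the vectors $(1,\w_i')$ do not span $\Re^{q+1}$, some $\bxi\neq\0$ has all $\ell_i=0$.
Then $H(0,\bxi,\0)=0$ and the posterior is improper.

Now assume both conditions, and let $\x\in K$.
Since $I_0$ is empty, all $s_i\geq0$, and $\xi_0\leq\bar s=m^{-1}\sum_is_i$.
Using $\nu_i\geq1$, we get
\begin{equation}\label{cent}
H(\x)\geq(m-2)\bar s+2\sum_{i=1}^ma_i(s_i-\ell_i)+\{\rho(\y)-2t\},
\end{equation}
and $\rho(\y)-2t\geq2t^-+(m-p-2)t^+$.
The three terms in (\ref{cent}) are nonnegative and vanish together only at $\x=\0$, so the posterior is proper.
They also give $k(\ga^{1/2})\geq m-2$ and $k(\tau)\geq m-p-2$.

Suppose that any $p$ of the $\z_i$ are independent, and let $y_{(p)}\geq t$ be the $p$-th smallest $y_i$.
For $\bbe\neq\0$ the vector $\Z\bbe$ has at most $p-1$ zeros, so $\om_{\g'\bbe}\leq y_{(p)}$.
Moreover $\rho(\y)-2t\geq(m-p-2)y_{(p)}$, and hence $k(\g'\bbe)\geq m-p-2$.
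The point $(1,\0,\0)$ gives the reverse inequalities for $\tau$ and $\g'\bbe$. \qed

\vspace{0.6cm}
\noindent{\bf Proof of Theorem \ref{thm3}.}
Let $\bell=(\ell_1,\ldots,\ell_m)'$ and let $f_0$ be as in (\ref{f0}).
By Tonelli's theorem, the posterior is proper if and only if $\int\Psi(\bze)F({\rm d}\bze)<\infty$, where
$$
\Psi(\bze)=\iint f_0(t,\bell+\bze)\dd t\dd\bxi.
$$
As in the proof of Theorem \ref{thm2}(a), $f_0$ satisfies (\ref{sand}) with
$$
G_0(t,\s)=\sum_{i\notin I_0}\nu_is_i+\rho(\y)-2ct,\qquad
U_0(t,\s)=\max\Big\{0,\ \chi(\y),\ \max_{i\notin I_0}(-s_i)\Big\}.
$$
Here we used $\nu_i=0$ for $i\in I_0$. Including $0$ in the maximum changes only the constants.

For (a), fix $\bze$.
By the Lipschitz property, the function $(t,\bxi)\mapsto f_0(t,\bell+\bze)$ satisfies (\ref{sand}) with $G_0(t,\bell)$ and $U_0(t,\bell)$, the constants now depending on $\bze$.
At $(t,\bxi)=(-1,\0)$ and $(1,\0)$ we have $U_0=0$, while $G_0$ equals $2c$ and $k_2$, respectively.
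If $\bxi$ violates (B2), then every $i$ with $\ell_i>0$ has $\ka(\{i\})=0$ and so belongs to every basis.
In that case $U_0=G_0=0$ at $(0,\bxi)$.
By Lemma \ref{lem2}(ii), the failure of (B1) or (B2) therefore gives $\Psi(\bze)=\infty$ for every $\bze$.

\medskip
For (b), put $T(\s)=\sum_{i\notin I_0}|s_i|+\sum_{i\in I_1}s_i^+$.
We bound $G_0$ from below through (\ref{layer2}), using three facts.
\begin{itemize}
\item For $u<-U_0$, the set $\{i:y_i\leq u\}$ is contained in $I_0$, and it is fitted by (\ref{chi}). By regularity, the last integral in (\ref{layer2}) is at most $mU_0$.
\item For each $i\in I_1$, the first integral in (\ref{layer2}) is at least $(s_i-t^+)^+$, and $s_i^+\leq t^++(s_i-t^+)^+$.
\item For $i\notin I_0$, we have $\nu_i>0$ and $s_i\geq|s_i|-2U_0$.
\end{itemize}
Since $c>0$ and $k_2>0$, these give $G_0\geq\ep\{|t|+T(\s)\}-CU_0$.
As $CU_0-e^{U_0}/C$ is bounded above, it follows that
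$$
f_0(t,\s)\leq Ce^{-\ep|t|-\ep T(\s)},\qquad\text{and so}\qquad
\Psi(\bze)\leq C\int e^{-\ep T(\bell+\bze)}\dd\bxi.
$$

By (B2) and homogeneity, $T(\bell)\geq\ep\|\bxi\|$.
Since $T$ is Lipschitz, there is a constant $C_1$ such that $T(\bell+\bze)\geq\ep\|\bxi\|/2$ whenever $\|\bxi\|>C_1\|\bze\|$.
That region contributes at most a constant to the last integral.

On the region $\|\bxi\|\leq C_1\|\bze\|$, use fixed linear coordinates for $\bxi$ in which the first $q+1-q_0$ are linearly independent forms $\ell_i$ with $i\notin I_0$.
Bound the integrand by the product of $e^{-\ep|\ell_i+\zeta_i|}$ over these $i$.
Integrating these coordinates over $\Re$ gives a constant that does not depend on $\bze$.
Each of the other $q_0$ coordinates ranges over an interval of length at most $C\|\bze\|$.
Hence $\Psi(\bze)\leq C(1+\|\bze\|^{q_0})$, which proves sufficiency.
If $q_0=0$, then (B2) holds automatically and $\Psi$ is bounded. \qed

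\end{document}
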